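# Nonlinear embeddings of finite Euclidean sets in normed spaces, and the optimal dimension in $\ell_p$ for $2<p<\infty$

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove two results on embeddings, not necessarily linear, of $N$-point subsets of Hilbert space. First, a normed space containing all such sets with distortion 2 has Dvoretzky dimension at least $c\log N/\log\log N$. By a theorem of Schechtman, Dvoretzky dimension $C\log N$ is sufficient. Second, the iterated logarithm cannot be removed. For fixed $2<p<\infty$ and fixed distortion larger than 1, the least $d$ such that all these sets embed in $\ell_p^d$ is of order $(\log N/\log\log N)^{p/2}$. Linear maps require order $(\log N)^{p/2}$.

## 1 Introduction

For a nonzero real normed space $X$ and a bounded set $V\subset\mathbb R^n$, put
$$E(X)=\sup\{\mathbb E\|ug\|:\ n\in\mathbb N,\ \|u:\ell_2^n\to X\|\le1\},\qquad w(V)=\mathbb E\sup_{v\in V}|\langle g,v\rangle|,$$
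where $g$ is a standard Gaussian vector. By Milman's theorem [Mi], $E(X)^2$ is equivalent to the *Dvoretzky dimension* of $X$, the largest dimension of a subspace 2-isomorphic to a Euclidean space. For fixed $2\le p<\infty$, the Dvoretzky dimension of $\ell_p^d$ is of order $d^{2/p}$ [FLM].

We write $|\cdot|$ for the Euclidean norm. A map $f$ has *distortion at most $D$* if, after rescaling, $|x-y|\le\|f(x)-f(y)\|\le D|x-y|$ for all $x,y$. The letters $c,C$ denote positive universal constants, and $C_p$ depends only on $p$.

Schechtman [Sc] unified Milman's theorem and the Johnson–Lindenstrauss Lemma [JL] as follows.

**Theorem 1** *If $V\subset S^{n-1}$ and $w(V)\le c\varepsilon E(X)$, then some linear map $u:\mathbb R^n\to X$ satisfies $|\,\|uv\|-1|\le\varepsilon$ on $V$. In particular, if $0<\varepsilon<1$ and $E(X)\ge C\varepsilon^{-1}\sqrt{\log N}$, then every $N$-point subset of $\ell_2$ embeds in $X$ with distortion $1+\varepsilon$.*

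For linear maps and fixed distortion, the order $\sqrt{\log N}$ is necessary in every $X$. Indeed, take a $\frac1{4D}$-net of $S^{k-1}$ with at most $(12D)^k$ points. If $1\le\|uv\|\le D$ on the net, then $|x|/2\le\|ux\|\le2D|x|$ for all $x$, and so $E(X)\ge c\sqrt k/D$.

The Johnson–Lindenstrauss Lemma is a metric statement, however, so one wants to know whether $E(X)$ also governs arbitrary embeddings. For Euclidean targets, nonlinear maps do not improve the order of the dimension in the lemma [LN]. We determine how much they can gain in a general target. For $N\ge16$ put
$$\lambda_N=\sqrt{\frac{\log N}{\log\log N}}.$$
In Section 2 we prove

**Theorem 2 (First Main Theorem)** *For each $N\ge16$ there is a subset of $\ell_2$ with at most $N$ points such that every embedding of it in any normed space $X$ has distortion at least $c\lambda_N/E(X)$.*

One might expect the iterated logarithm to be a defect of the proof. Our principal result, proved in Sections 3–5, shows that it is not.

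**Theorem 3 (Second Main Theorem)** *For each $2<p<\infty$ there are $C_p,\alpha_p>0$ with the following property. Let $N\ge16$ and $\log d\le(\log N)^{\alpha_p}$. Let $X$ be a normed space, let $U:\ell_p^d\to X$ have norm at most 1, and put $E=\mathbb E\|Ug\|$. Then for every $N$-point set $T\subset\ell_2$ there is a map $F:T\to X$ with*
$$\left|\frac{\|F(x)-F(y)\|}{|x-y|}-E\right|\le C_p\lambda_N\qquad\text{for all distinct }x,y\in T.$$

Together the two theorems give the optimal Johnson–Lindenstrauss Lemma with target $\ell_p$.

**Corollary 1** *Let $2<p<\infty$ and $N\ge16$.*

*(a) If $0<\varepsilon<1$, $N\ge N_0(p,\varepsilon)$ and $d\ge(C_p\lambda_N/\varepsilon)^p$, then every $N$-point subset of $\ell_2$ embeds in $\ell_p^d$ with distortion $1+\varepsilon$. Conversely, if they all embed with distortion $D$, then $d\ge(c\lambda_N/(D\sqrt p))^p$.*

*(b) For every $d\ge200\log N$, the least distortion with which all these sets embed in $\ell_p^d$ is equivalent to $1+\lambda_Nd^{-1/p}$, with constants depending only on $p$.*

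They also give a metric description of the Dvoretzky dimension, up to a logarithmic factor that cannot be avoided. Let $N(X)$ be the largest $N$ such that every $N$-point subset of $\ell_2$ embeds in $X$ with distortion 2.

**Corollary 2** *Every finite dimensional normed space $X$ satisfies*
$$cE(X)^2\le\log N(X)\le CE(X)^2\log(2+E(X)).$$
*The left side is the correct order for $\ell_2^d$. The right side is the correct order, with constants depending on $p$ and $q$, whenever $X$ has a 1-unconditional basis which is $p$-convex and $q$-concave with constants 1, where $2<p\le q<\infty$.*

The closest earlier work we know is that of Naor and Ren [NR]. They used dense subsets of the sphere to rule out logarithmic dimension reduction in $\ell_p$, $p>2$, obtaining a lower bound of the form $(\log N)^{p/2-o(1)}$. Theorem 2 is the easier of our two results. It combines the smoothing of maps defined on nets, as in [JLS] and [Bo], with the Maurey–Pisier inequality [Pi].

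The embedding in Theorem 3 is a nonlinear modification of a Gaussian matrix. Such a matrix fails because a few coordinates become very large on some pairs of points. We approximate the identity of $T$, at each scale, by a map whose local difference quotients have small Gaussian width. Near each point, every offending coordinate is then evaluated on a sufficiently coarse approximation. The choice of scale is made in a Lipschitz manner.

## 2 The lower bound

**Proof of Theorem 2:** Let $k\ge2$ and $\sigma=1/(100\sqrt k)$. Let $T$ be a $\sigma$-net of $\sqrt kB_2^k$ with at most $(300k)^k$ points. Suppose that $f:T\to X$ satisfies $|x-y|\le\|f(x)-f(y)\|\le D|x-y|$. We shall show that
$$DE(X)\ge\sqrt k/8.$$
This suffices, because for large $N$ we can take $k$ of order $\lambda_N^2$. For bounded $N$ the theorem follows from $E(X)\ge\sqrt{2/\pi}$. The same inequality lets us assume $D\le\sqrt k$.

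Let $\Pi$ be the nearest point projection onto $\sqrt kB_2^k$. Choose measurably a point $\pi(x)\in T$ within $\sigma$ of $\Pi x$, and put $h=f\circ\pi$. Then
$$\|h(x)-h(y)\|\le D(|x-y|+2\sigma).$$
Let $Z,Z'$ be independent standard Gaussian vectors in $\mathbb R^k$. The function $\tilde h(x)=\mathbb Eh(x+\sigma Z)$ is smooth, and $\|\tilde h(x)-h(x)\|\le3D\sigma\sqrt k\le0.03\sqrt k$.

For a unit vector $v$, let $Z^*=Z-2\langle Z,v\rangle v$. Since $Z^*$ has the same law as $Z$,
$$\|\tilde h'(x)v\|=\frac1{2\sigma}\Big\|\mathbb E\big[(h(x+\sigma Z)-h(x+\sigma Z^*))\langle Z,v\rangle\big]\Big\|\le2D.$$
Now integrate $\tilde h'$ along the path $Z\sin\theta+Z'\cos\theta$, $0\le\theta\le\pi/2$. Its position and velocity are independent standard Gaussian vectors, so
$$\mathbb E\|\tilde h(Z)-\tilde h(Z')\|\le\frac\pi2\,\mathbb E\|\tilde h'(Z)Z'\|\le\pi DE(X).$$
On the other hand, $\mathbb E|\Pi Z-\Pi Z'|\ge\mathbb E\min(|Z|,\sqrt k)\ge\sqrt k/2$. The left side is therefore at least $\sqrt k/2-2\sigma-0.06\sqrt k\ge0.4\sqrt k$. ∎

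## 3 Smoothing a finite set

We use two standard facts, for which see [Le]. If $\varphi$ is a $b$-Lipschitz function of a standard Gaussian vector, then for $\alpha,t>0$,
$$\mathbb Ee^{\alpha(\varphi-\mathbb E\varphi)}\le e^{\alpha^2b^2/2},\qquad \mathbb P(\varphi>\mathbb E\varphi+t)\le e^{-t^2/(2b^2)}.\tag{1}$$
If $\nu,\mu$ are probability measures with relative entropy $\mathrm{KL}(\nu|\mu)$ and $\varphi$ is bounded, then
$$\int\varphi\,d\nu\le\mathrm{KL}(\nu|\mu)+\log\int e^\varphi\,d\mu.\tag{2}$$

**Lemma 1** *Let $V_1,V_2,\ldots\subset2B_2^n$ satisfy $\sum_lw(V_l)^2\le S$, where $S\ge2$. Then*
$$w\Big(\bigcup_lV_l\Big)\le\sup_lw(V_l)+C\sqrt{\log S}.$$

**Proof:** The radius $r_l=\sup_{v\in V_l}|v|$ is at most $\min(2,2w(V_l))$. Let $t\ge2$. By (1), the probability that $\sup_{V_l}|\langle g,v\rangle|>w(V_l)+t$ is at most
$$e^{-t^2/(2r_l^2)}\le e^{-t^2/16}e^{-1/r_l^2}\le r_l^2e^{-t^2/16}.$$
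These bounds add up to at most $4Se^{-t^2/16}$. Integrating the tail gives the claim. ∎

For a map $P:\mathbb R^n\to\mathbb R^n$ and a closed ball $B$, denote the set of difference quotients by
$$V(P,B)=\left\{\frac{P(u)-P(u')}{|u-u'|}:\ u,u'\in B,\ u\ne u'\right\}.$$

**Lemma 2** *Let $T\subset\mathbb R^n$ have $N$ points. There are 2-Lipschitz maps $P_\sigma:\mathbb R^n\to\operatorname{conv}T$, $\sigma>0$, and numbers $\delta_\sigma(x)\ge0$, $x\in T$, such that*
$$\sum_{l\in\mathbb Z}\delta_{2^l}(x)=\log N.$$
*Moreover, for $x\in T$, $q>0$ and $\delta=\delta_\sigma(x)$,*
$$|P_\sigma(x)-x|\le40\sigma\sqrt\delta,\qquad w\big(V(P_\sigma,B(x,q\sigma))\big)\le\min\big\{10\sqrt\delta+8q,\ 10e^{q^2/2}\sqrt\delta\big\}.$$

The map $P_\sigma$ adds Gaussian noise, applies an estimator that removes it, and averages. The estimator is the $Q$-aggregation rule from statistics [DRZ]. Our use of (2) is the PAC-Bayesian method [Ca]. The idea of letting local growth telescope over all scales is familiar from [KLMN].

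**Proof:** Let $\mu$ be the uniform measure on $T$ and put $t=256\sigma^2$. Write $b(\nu)$ for the barycenter of a probability measure $\nu$ on $T$. For $y\in\mathbb R^n$, let $\nu_y$ minimize the strictly convex function
$$\nu\mapsto|y-b(\nu)|^2+\int|y-z|^2\,d\nu(z)+t\,\mathrm{KL}(\nu|\mu),$$
and put $\eta(y)=b(\nu_y)$.

Expanding the squares shows that $\eta(y)$ minimizes $|b-2y|^2+\Phi(b)$, where
$$\Phi(b)=\min\Big\{\int|z|^2d\nu+t\,\mathrm{KL}(\nu|\mu):\ b(\nu)=b\Big\}$$
is convex and lower semicontinuous. Thus $\eta(y)$ is a proximal map evaluated at $2y$. By [Mo], $\eta$ is 2-Lipschitz and is the gradient of a convex function. Its derivative $H$ is therefore, almost everywhere, symmetric with $0\le H\le2I$. In particular $\|H\|_{HS}^2\le2\operatorname{tr}H$. With $Z$ standard Gaussian, define
$$P_\sigma(u)=\mathbb E\eta(u+\sigma Z).$$

Fix $x\in T$. The construction commutes with translations, so we may assume $x=0$. Put
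$$m(\nu)=\int|z|^2d\nu,\qquad\Lambda(s)=-\log\int e^{-|z|^2/s}d\mu,\qquad d\mu_s=e^{\Lambda(s)-|z|^2/s}d\mu,$$
and define $\delta=\delta_\sigma(x)=\Lambda(t/2)-\Lambda(2t)$. The function $\Lambda$ decreases from $\log N$ to 0. Hence $\delta\ge0$, and the sum over $\sigma=2^l$ telescopes to $\log N$.

Next put
$$\Psi(\nu)=\frac{|b(\nu)|^2+m(\nu)}t+\mathrm{KL}(\nu|\mu),\qquad R(\nu)=\frac{m(\nu)}{2t}+\mathrm{KL}(\nu|\mu_{2t}).$$
We have the identity $m(\nu)/s+\mathrm{KL}(\nu|\mu)=\Lambda(s)+\mathrm{KL}(\nu|\mu_s)$. It gives $\Psi(\nu)\ge\Lambda(2t)+R(\nu)$ for every $\nu$. Since $|b(\nu)|^2\le m(\nu)$, it also gives $\Psi(\nu^*)\le\Lambda(t/2)$ for $\nu^*=\mu_{t/2}$. In particular $R(\nu^*)\le\delta$.

Let $|a|\le q$, where for the moment $q=0$ is allowed, and let $y=\sigma(a+Z)$. The measure $\nu_y$ minimizes $\Psi(\nu)-\langle a+Z,b(\nu)\rangle/(4\sqrt t)$. Comparing it with $\nu^*$ gives
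$$R(\nu_y)\le\delta+\frac{\langle a+Z,\,b(\nu_y)-b(\nu^*)\rangle}{4\sqrt t}.\tag{3}$$

Put $\rho=\mathbb ER(\nu_y)$. Apply (2) to $\nu_y$, $\mu_{2t}$ and $\varphi(z)=\langle Z,z\rangle/\sqrt t-|z|^2/(2t)$. Since $\mathbb Ee^{\varphi(z)}=1$, Jensen's inequality yields
$$\mathbb E\langle Z,b(\nu_y)\rangle\le\sqrt t\,\rho.\tag{4}$$
For every $\nu$ we also have $|\langle a,b(\nu)\rangle|/\sqrt t\le q\sqrt{2R(\nu)}\le R(\nu)+q^2/2$. Taking expectations in (3), we get $\rho\le\delta+(2\rho+\delta+q^2)/4$, and hence
$$\rho\le3\delta+q^2.$$
With $q=0$ this gives $|P_\sigma(0)|\le\sqrt{2t\rho}\le40\sigma\sqrt\delta$.

Write $\mathbb E_u$ for integration with respect to $N(u,\sigma^2I)$. Gaussian integration by parts and (4) give $\mathbb E_u\operatorname{tr}H\le16\rho$ for $u=\sigma a$. Therefore
$$\mathbb E_u\|H\|_{HS}^2\le32(3\delta+q^2)\qquad\text{whenever }|u|\le q\sigma.\tag{5}$$

Let $V=V(P_\sigma,B(0,q\sigma))$. Since $P_\sigma'(u)=\mathbb E_uH$ is symmetric,
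$$\sup_{v\in V}|\langle g,v\rangle|\le\sup_{|u|\le q\sigma}\mathbb E_u|Hg|.\tag{6}$$
The relative entropy of $N(u,\sigma^2I)$ with respect to $N(0,\sigma^2I)$ is at most $q^2/2$. So (2) gives, for $\alpha>0$,
$$\alpha\sup_{|u|\le q\sigma}\mathbb E_u\big(|Hg|-\|H\|_{HS}\big)\le\frac{q^2}2+\log\mathbb E_0\,e^{\alpha(|Hg|-\|H\|_{HS})}.$$
By Jensen's inequality and (1), the expectation in $g$ of the last term is at most $2\alpha^2$. Taking $\alpha=q/2$ and using (5), we obtain
$$w(V)\le\sqrt{32(3\delta+q^2)}+2q\le10\sqrt\delta+8q.$$

Finally, by the Cauchy–Schwarz inequality, the right side of (6) is at most $e^{q^2/2}(\mathbb E_0|Hg|^2)^{1/2}$. Taking the expectation in $g$ and using (5) with $q=0$ gives the other bound. ∎

## 4 Removing the large coordinates of a Gaussian map

Let $G$ be a $d\times n$ matrix whose rows $g_1,\ldots,g_d$ are independent standard Gaussian vectors. Given $Q>0$, write
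$$\xi_j(v)=\langle g_j,v\rangle^2\,\mathbf 1_{\{|\langle g_j,v\rangle|>Q\}}.$$

**Lemma 3** *Let $V\subset2B_2^n$, $Q\ge16\sqrt{\log(2d)}$ and $s>0$. With probability at least $1-e^{1-s}$ there is a set $H\subset\{1,\ldots,d\}$ with $|H|\le256s/Q^2$ such that*
$$\sum_{j\notin H}\xi_j(v)\le4w(V)^2\qquad\text{for all }v\in V.$$

**Proof:** For a nonempty set $J$ of rows, let $G_J$ be the corresponding submatrix and put $W_J=\sup_{v\in V}|G_Jv|$. This is a 2-Lipschitz function of $G_J$. For unit vectors $\theta,\theta'$ and $v,v'\in V$ we have
$$|v\otimes\theta-v'\otimes\theta'|^2\le|v-v'|^2+4|\theta-\theta'|^2.$$
The Sudakov–Fernique inequality therefore gives Chevet's bound $\mathbb EW_J\le w(V)+2\sqrt{|J|}$.

Call $J$ *bad* if $W_J>w(V)+\frac Q2\sqrt{|J|}$. By (1), this has probability at most $e^{-Q^2|J|/128}$. For disjoint sets these events are independent. Summing over all families $\mathcal F$ of pairwise disjoint nonempty sets, we find
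$$\mathbb E\sum_{\mathcal F}e^{Q^2|\bigcup\mathcal F|/256}\,\mathbf 1_{\{\text{all }J\in\mathcal F\text{ are bad}\}}\le\prod_J\big(1+e^{-Q^2|J|/256}\big)\le e.$$
Thus, with the stated probability, every disjoint family of bad sets covers at most $256s/Q^2$ rows.

Let $H$ be the union of a maximal such family. Given $v\in V$, let $J=\{j\notin H:|\langle g_j,v\rangle|>Q\}$. If $J$ is nonempty, it is not bad, so
$$|G_Jv|\le w(V)+\tfrac Q2\sqrt{|J|}\le w(V)+\tfrac12|G_Jv|.\qquad∎$$

Note that a sum of terms $\xi_j(v)$ which is at most $Q^2$ must be zero.

**Proposition 1** *Let $T\subset\mathbb R^n$ have $N$ points and put $L=\log N$. Let $M$ be a power of 2, larger than a universal constant, with*
$$\log(dL)\le M\le L^{1/20}.$$
*With probability at least $3/4$ there is a map $f:T\to\mathbb R^d$ with the following properties.*

*(i) For each $x\in T$, the vectors $f(x)$ and $Gx$ differ in at most $3L$ coordinates.*

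*(ii) For distinct $x,y\in T$, the numbers $a_j=|f_j(x)-f_j(y)|/|x-y|$ satisfy*
$$\sum_{a_j>M^9}a_j^2\le CL,\qquad\sum_{a_j>C\sqrt L/M}a_j^2\le\frac{CL}{\log M}.$$

**Proof:** Write $M=2^K$ and put
$$q=\sqrt L/M\ge M^9,\qquad\tau=M^3\sqrt L.$$
Choose an integer $I$ with $M^I\ge\operatorname{diam}T$. For integers $i\le I$ and $x\in T$ define
$$A_i=\frac1K\sum_{l=Ki}^{Ki+K-1}P_{2^l},\qquad k_i(x)=\frac1K\sum_{l=Ki}^{Ki+K-1}\delta_{2^l}(x),\qquad V_i(x,r)=V(A_i,B(x,rM^i)).$$
Let $A_{I+1}$ be the constant map with value some fixed $x_0\in T$. The maps $A_i$ are 2-Lipschitz. Lemma 2 and the concavity of the square root give
$$\sum_ik_i(x)\le L/K,\qquad|A_i(x)-x|\le40M^{i+1}\sqrt{k_i(x)},\tag{7}$$
$$w(V_i(x,r))\le\min\Big\{10\sqrt{k_i(x)}+8r,\ 10e^{r^2/2}\sqrt{k_i(x)}\Big\}.\tag{8}$$
The factor $1/K$ in (7) is the source of the iterated logarithm.

Call $(x,i)$ *heavy* if $k_i(x)>q^2$, and *light* otherwise. For each $x$, at most $M^2$ pairs $(x,i)$ are heavy.

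*Step 1: three properties of $G$.*

**(A)** For each $x\in T$, all but at most $2L$ indices $j$ satisfy
$$|\langle g_j,A_i(x)-A_{i+1}(x)\rangle|\le\tau M^i\qquad\text{for every }i\le I.\tag{9}$$

By (7) and the choice of $I$,
$$\sum_{i\le I}M^{-2i}|A_i(x)-A_{i+1}(x)|^2\le CM^4L.$$
So the function $\sup_iM^{-i}|\langle g_j,A_i(x)-A_{i+1}(x)\rangle|$ of $g_j$ has mean and Lipschitz constant at most $CM^2\sqrt L$. By (1), a given $j$ violates (9) with probability at most $e^{-cM^2}\le1/d$. The exponential moment of the number of violators is thus at most $e^2$. Hence (A) fails with probability at most $N\cdot e^2N^{-2}$.

**(B)** For distinct $x,y\in T$, let $i_0\le I$ be the least integer with $qM^{i_0}\ge|x-y|$, and put
$$v_i=\frac{A_i(x)-A_i(y)}{|x-y|},\qquad Y_j=\max_{i_0\le i\le I}|\langle g_j,v_i\rangle|.$$
Then $\sum_{Y_j>M}Y_j^2\le256L$, for every such pair.

All the $v_i$ have length at most 2. At most $L$ indices $i\ge i_0$ satisfy $M^i<|x-y|$. For the others $v_i\in V_i(x,1)$, so $w(\{v_i\})\le C\sqrt{k_i(x)}$ by (8). Lemma 1 gives $\mathbb EY_j\le C\sqrt{\log L}\le M/2$. By (1), $\mathbb P(Y_j>t)\le e^{-t^2/32}$ for $t\ge M$, and hence
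$$\mathbb E\exp\big(Y_j^2\mathbf 1_{\{Y_j>M\}}/64\big)\le1+2e^{-M^2/64}\le1+1/d.$$
By independence, (B) fails with probability at most $N^2\cdot eN^{-4}$.

To state the third property, let $V^*(x)$ be the union of the sets $V_i(x,2q)$ over the light pairs $(x,i)$. By (8), each of these has width at most $26q$, and the squares of their widths add up to at most $100e^{4q^2}L$. Lemma 1 gives $w(V^*(x))\le C_1q$, where we may assume $C_1\ge34$. From now on $\xi_j$ is defined with
$$Q=2C_1q.$$

**(C)** There are sets $H^*(x)$ for $x\in T$, and $H_i(x)$ for heavy $(x,i)$, all of size at most $M^2$, such that
$$\xi_j(v)=0\qquad\text{for }j\notin H^*(x),\ v\in V^*(x),$$
$$\sum_{j\notin H_i(x)}\xi_j(v)\le4w(V_i(x,2q))^2\qquad\text{for }v\in V_i(x,2q).$$

This follows from at most $N(M^2+1)$ applications of Lemma 3 with $s=4L$. Each fails with probability at most $eN^{-4}$.

The three properties hold together with probability at least $3/4$. Fix $G$ satisfying them. For light $(x,i)$ put $H_i(x)=H^*(x)$.

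*Step 2: a Lipschitz choice of the rows to be stopped.*

Fix $i\le I$. Call a set $H$ of rows *admissible at* $y\in T$ if
$$\sum_{j\notin H}\xi_j(v)\le68^2k_i(y)\qquad\text{for all }v\in V_i(y,q).$$
We claim that $H_i(x)$ is admissible at every $y\in T$ with $|x-y|\le qM^i$. For such $y$,
$$V_i(y,q)\subset V_i(x,2q)\subset V_i(y,3q).$$
If $(x,i)$ is light, the sum in question is zero. If $(x,i)$ is heavy, then by (C) and (8) the sum is at most $4(10\sqrt{k_i(y)}+24q)^2$. For heavy $(y,i)$ this is at most $68^2k_i(y)$. For light $(y,i)$ it is at most $Q^2$, so the sum is again zero. This proves the claim.

Let $\mathcal H$ be the family of all sets of at most $M^2$ rows, and put $s=M^3$. Then $|\mathcal H|\le(d+1)^{M^2}\le e^s$. We form a partition of unity from high powers of distance functions, as in [JLS]. For $H\in\mathcal H$ and $x\in T$ put
$$\rho_H(x)=\min\left\{1,\ \frac{\operatorname{dist}(x,\{y\in T:H\text{ is not admissible at }y\})}{qM^i}\right\},\qquad p_H(x)=\frac{\rho_H(x)^s}{\sum_{H'}\rho_{H'}(x)^s}.$$
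The distance to the empty set is taken to be infinite. By the claim, $S(x)=\sum_H\rho_H(x)^s\ge1$. Also, $p_H(x)>0$ implies that $H$ is admissible at $x$.

Hölder's inequality gives $\sum_H\rho_H(x)^{s-1}\le|\mathcal H|^{1/s}S(x)^{1-1/s}\le eS(x)$. Therefore
$$\sum_H|p_H(x)-p_H(y)|\le\frac{2\sum_H|\rho_H(x)^s-\rho_H(y)^s|}{\max(S(x),S(y))}\le\frac{4es}{qM^i}|x-y|.$$

Put $\beta_{ij}(x)=\sum_{H\ni j}p_H(x)$. Letting $i$ vary again, define the *stopping scale* of row $j$ at $x$ by
$$r_j(x)=\sup_{i\le I}\ M^{i+1}\min\big\{1,(4\beta_{ij}(x)-2)_+\big\}\in[0,M^{I+1}].$$
As a supremum of Lipschitz functions with a common constant, it satisfies
$$|r_j(x)-r_j(y)|\le\frac{16eM^4}q|x-y|.\tag{10}$$

If $r_j(x)<M^{i+1}$, then $\beta_{ij}(x)<3/4$. So for $v\in V_i(x,q)$,
$$\sum_{j:\,r_j(x)<M^{i+1}}\xi_j(v)\le4\sum_j(1-\beta_{ij}(x))\xi_j(v)=4\sum_Hp_H(x)\sum_{j\notin H}\xi_j(v)\le Ck_i(x).\tag{11}$$

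We also need
$$|\{j:r_j(x)>0\}|\le3M^4\le L.\tag{12}$$
If $r_j(x)>0$, then $\beta_{ij}(x)>1/2$ for some $i$. Since $\sum_j\beta_{ij}(x)\le M^2$, each heavy pair $(x,i)$ accounts for at most $2M^2$ such rows.

Suppose now that $(x,i)$ is light and $j\notin H^*(x)$. Then $\xi_j$ vanishes on $V_i(y,q)$ for every $y\in T$ within $qM^i$ of $x$. Consequently $\rho_H(x)=\rho_{H\setminus\{j\}}(x)$ for all $H$, which forces $\beta_{ij}(x)\le1/2$. The light pairs thus account only for rows in $H^*(x)$, and (12) follows.

*Step 3: the definition of $f$.*

For each $x$ and $j$ we define a function $r\mapsto F_j(x,r)$ on $[0,M^{I+1}]$. Start with $F_j(x,M^{I+1})=\langle g_j,x_0\rangle$. For $i=I,I-1,\ldots$, let $F_j(x,M^i)$ be the point nearest to $\langle g_j,A_i(x)\rangle$ in the interval
$$\big[F_j(x,M^{i+1})-\tau M^i,\ F_j(x,M^{i+1})+\tau M^i\big].$$
Interpolate linearly between consecutive powers of $M$. The resulting function is $\tau$-Lipschitz in $r$, so it extends continuously to $r=0$. Put
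$$f_j(x)=F_j(x,r_j(x)).$$

If (9) holds, then $F_j(x,M^i)=\langle g_j,A_i(x)\rangle$ for all $i$, so $F_j(x,0)=\langle g_j,x\rangle$ by (7). Property (i) now follows from (A) and (12).

*Step 4: the increments of $f$.*

Each value $F_j(x,M^i)$ is the median of three numbers, and the median is 1-Lipschitz in the supremum norm. By induction and interpolation, for $r>0$,
$$|F_j(x,r)-F_j(y,r)|\le\max_{i\le I:\ M^{i+1}>r}|\langle g_j,A_i(x)-A_i(y)\rangle|,\tag{13}$$
where an empty maximum is zero.

Fix $x\ne y$, with $i_0$ and $v_i$ as in (B). Note that $M^{i_0}\le M|x-y|/q$, and that $v_i\in V_i(x,q)$ for $i\ge i_0$. Apply (13) with $r=\max(r_j(x),M^{i_0})$. By (10),
$$\tau|r-r_j(x)|+\tau|r-r_j(y)|\le\frac\tau q(2M+16eM^4)|x-y|\le50M^8|x-y|.$$
It follows that
$$a_j\le50M^8+Y_j^*,\qquad Y_j^*=\max\big\{|\langle g_j,v_i\rangle|:\ i_0\le i\le I,\ r_j(x)<M^{i+1}\big\}\le Y_j.$$

If $a_j>M^9$, then $Y_j>M$ and $a_j\le2Y_j$. So (B) gives the first inequality in (ii). If $a_j>2Q$, then $Y_j^*>Q$ and $a_j\le2Y_j^*$. By (11) and (7),
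$$\sum_{a_j>2Q}a_j^2\le4\sum_{i=i_0}^I\ \sum_{j:\,r_j(x)<M^{i+1}}\xi_j(v_i)\le C\sum_ik_i(x)\le\frac{CL}K.$$
This is the second inequality in (ii). ∎

## 5 Embedding finite Euclidean sets in normed spaces

**Proof of Theorem 3:** Put $\theta=\frac12-\frac1p$, $\alpha_p=\theta/40$ and $L=\log N$. We may assume that $N$ is large in terms of $p$. Otherwise $E\le\sqrt d$ is bounded in terms of $p$, and $F=0$ works.

Let $M$ be the largest power of 2 not exceeding $L^{\theta/20}$. Proposition 1 applies. Let $f$ be the map it provides, and put $F=U\circ f$.

For distinct $x,y\in T$, put $v=(x-y)/|x-y|$ and $a=(f(x)-f(y))/|x-y|$. Let $b=M^9$, and let $\zeta\in\mathbb R^d$ have coordinates
$$\zeta_j=\langle g_j,v\rangle\mathbf 1_{\{|\langle g_j,v\rangle|\le b\}}.$$
By (i), outside a set of at most $6L$ indices we have $a_j-\zeta_j=a_j\mathbf 1_{\{|a_j|>b\}}$. On that set, $|a_j-\zeta_j|\le2b+|a_j|\mathbf 1_{\{|a_j|>b\}}$.

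Split the coordinates with $|a_j|>b$ according to whether they exceed $C\sqrt L/M$. By (ii),
$$\|a-\zeta\|_p\le2b(6L)^{1/p}+\Big(\frac{C\sqrt L}M\Big)^{1-2/p}(CL)^{1/p}+C\sqrt{\frac L{\log M}}\le C_p\lambda_N.\tag{14}$$
In the last step we used that $bL^{1/p}\le L^{(1-\theta)/2}$ and that the middle term is at most $C\sqrt L\,M^{-2\theta}$.

It remains to estimate $\|U\zeta\|$. Talagrand's inequality [Ta] states that if $\zeta$ has independent coordinates in $[-b,b]$ and $S$ is closed and convex, then
$$\mathbb P(\zeta\in S)\,\mathbb P(\operatorname{dist}(\zeta,S)\ge t)\le e^{-t^2/(16b^2)}.$$
For $z,z'\in[-b,b]^d$ we have $\|U(z-z')\|\le(2b)^{1-2/p}|z-z'|^{2/p}$. Apply the inequality with $t=8b\sqrt L$ to the sublevel sets of $z\mapsto\|Uz\|$ in this cube. We find that $\|U\zeta\|$ is within $8bL^{1/p}$ of its median with probability at least $1-4N^{-4}$.

This median is within 3 of $E$. Indeed, $\zeta=Gv$ with probability at least $0.9$. Also $\|U:\ell_2^d\to X\|\le1$, so by (1) we have $|\,\|UGv\|-E|\le3$ with probability at least $0.9$.

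Thus, with probability at least $3/4$, all pairs satisfy $|\,\|U\zeta\|-E|\le C_p\lambda_N$. With probability at least $1/2$, this and the conclusion of Proposition 1 both hold. Then (14) completes the proof. ∎

**Proof of Corollary 1:** Every row of a contraction $u:\ell_2^n\to\ell_p^d$ has Euclidean norm at most 1. Hence
$$\sqrt{2/\pi}\,d^{1/p}\le\mathbb E\|g\|_p\le E(\ell_p^d)\le\sqrt p\,d^{1/p}.$$
Both lower bounds now follow from Theorem 2. For the upper bound in (a), take the least permitted $d$ and apply Theorem 3 with $U$ the identity.

For the upper bound in (b), we may assume that $N$ is large in terms of $p$. Indeed, a random linear functional embeds any $N$-point Euclidean set in the line with distortion bounded in terms of $N$. We may then also assume $d\le\lceil\lambda_N^p\rceil$.

The map in the proof of Theorem 3 has Lipschitz constant at most $\sqrt p\,d^{1/p}+C_p\lambda_N$. By Hoeffding's inequality, for a given unit vector $v$, at least $d/2$ coordinates of $Gv$ have modulus at least $1/2$, except with probability $e^{-d/50}\le N^{-4}$. We may therefore require this for all pairs as well. By (i),
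$$|f_j(x)-f_j(y)|\ge\tfrac12|x-y|\qquad\text{for at least }d/4\text{ indices }j.\tag{15}$$
Hence $\|f(x)-f(y)\|_p\ge\frac12(d/4)^{1/p}|x-y|$, and the distortion is at most $C_p(1+\lambda_Nd^{-1/p})$. ∎

**Proof of Corollary 2:** The two inequalities follow from Theorems 1 and 2. For $\ell_2^d$, a regular simplex and a comparison of volumes give $N(\ell_2^d)\le5^d$.

Now let $e_1,\ldots,e_d$ be a normalized basis as in the last assertion, and put $\phi=\|\sum e_j\|$. By $p$-convexity, the formal identity $U:\ell_p^d\to X$ is a contraction. By unconditionality, $E=\mathbb E\|Ug\|\ge\sqrt{2/\pi}\,\phi$.

If $u:\ell_2^n\to X$ is a contraction, the coordinates of $ug$ are Gaussian with variance at most 1. So $q$-concavity gives $E(X)\le\sqrt q\,\phi$. It also gives $\phi\ge d^{1/q}$. Thus $E$ is equivalent to $E(X)$, and $\log d\le q\log(2E)$.

There is nothing to prove when $E$ is bounded in terms of $p$ and $q$. Otherwise choose $N$ with $C_p\lambda_N\le E/3$ and $\log N$ of order $E^2\log E$. Theorem 3 applies and gives distortion at most 2. ∎

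**Remark 1** Take $d=\lceil200\log N\rceil$ and $M$ of order $(\log N)^{1/20}$ in Proposition 1. By (ii), every coordinate of $f$ is $C\lambda_N$-Lipschitz. By (15), a random coordinate, suitably rescaled, is a random 1-Lipschitz function $\varphi:T\to\mathbb R$ with
$$\mathbb E|\varphi(x)-\varphi(y)|\ge c|x-y|/\lambda_N\qquad\text{for all }x,y\in T.$$
For Euclidean sets this improves the $O(\sqrt{\log N})$ bound of Matoušek and Rabinovich [MR] on approximation by dominated $\ell_1$ metrics. The new bound is optimal. On the net of Section 2, Lipschitz extension and (1) give $\mathbb E|\varphi(\pi(Z))-\varphi(\pi(Z'))|\le C$ for every 1-Lipschitz $\varphi$, whereas $\mathbb E|\pi(Z)-\pi(Z')|\ge c\sqrt k$.

**Remark 2** We have not optimized the dependence on $\varepsilon$ and $p$ in Corollary 1. Nor do we know a linear invariant that locates $\log N(X)$ between the two bounds of Corollary 2 for an arbitrary space $X$.
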